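# Variation of Cost Functions in Fixed Dimension: Two Complexity Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the integer programs $\min\{c\cdot x : Ax=b,\ x\in\mathbf N^n\}$, where $A$ has a fixed number of rows and columns and its entries are written in binary. We show that the structure governing the variation of $c$ can be intractable even in this setting, and we find the coranks at which this begins.

Counting the equivalence classes of cost functions takes polynomial time in corank two. In corank three it is #P-hard under zero-error randomized reductions. A short rational generating function for the universal Gröbner basis can be computed in polynomial time in corank three. In corank four it cannot, unless $\mathrm{FP}=\#\mathrm P$.

Every integer polynomial inequality, restricted to a cube, describes a slice of the universal Gröbner bases of matrices of one fixed format. For a suitable fixed format, computing the cardinality of the universal Gröbner basis is #P-complete.

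## Introduction

Let $A$ be an integer $d\times n$ matrix of rank $d$ with $\ker(A)\cap\mathbf R^n_+=\{0\}$. We call $(d,n)$ its *format* and $r=n-d$ its *corank*. Its *fibers* are the polytopes $P^I_b=\mathrm{conv}\{x\in\mathbf N^n: Ax=b\}$. Two cost functions are *equivalent* if they select the same face of every fiber.

Sturmfels and Thomas [ST] proved that the equivalence classes correspond to the faces of a single polytope, the *state polytope* $St(A)$. Its vertices correspond to the reduced Gröbner bases of $A$. Its primitive edge directions form the *universal Gröbner basis* $UGB_A$, which is the union of these bases and is contained in the Graver basis. They also gave algorithms that list these objects.

Such lists can be exponentially long even when the format is fixed. That alone does not imply intractability. In fixed format one can solve integer programs [Len], decide questions about all right hand sides at once [Kan, ES], and compute the integer programming gap [HS], all in polynomial time. Building on Barvinok and Woods [BW], De Loera et al. [DHH] compute a short rational generating function for any one reduced Gröbner basis, and for a redundant universal Gröbner basis. The same method applies to the Graver basis.

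We ask whether this theory extends to the two objects that describe all cost functions at once, $St(A)$ and $UGB_A$. In general it does not.

**Theorem A.** *For each fixed format of corank at most two, the face numbers of $St(A)$ are computable in polynomial time. For $7\times10$ matrices, which have corank three, each of the following is #P-hard under zero-error randomized polynomial-time Turing reductions: counting the vertices of $St(A)$, counting its edges, counting its facets, and counting all equivalence classes of cost functions.*

**Theorem B.** *(i) For each fixed format of corank at most three, a short rational generating function for $UGB_A$ is computable in polynomial time.*

*(ii) There is an $8\times 12$ matrix $A_N$ with entries in $\mathbf Z[N]$ such that the following holds. If short rational generating functions for $UGB_{A_N}$ can be computed in time polynomial in $\log N$, then $\mathrm{FP}=\#\mathrm P$. If they merely exist with size polynomial in $\log N$, then $\#\mathrm P\subseteq \mathrm{FP}/\mathrm{poly}$.*

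A *box* is a set given by lower and upper bounds on some coordinates.

**Theorem C.** *(i) For every $f\in\mathbf Z[x_1,\dots,x_k]$ one can construct a matrix $A(N)$ and a box, with entries and bounds in $\mathbf Z[N]$, having the following property. For every $N\ge1$, projection onto $k$ fixed coordinates maps the elements of $UGB_{A(N)}$ in the box bijectively onto*
$$\{x\in\{0,\dots,N\}^k: f(x)>0\}.$$

*(ii) There is a fixed format for which computing $|UGB_A|$ is #P-complete under polynomial-time Turing reductions.*

Hardness for toric ideals is known when $n$ is part of the input; see Cifuentes and Onn [CO]. In fixed dimension, Nguyen and Pak proved hardness for Presburger sentences with three alternating quantifiers [NP1]. They also used quadratic congruences to obtain conditional lower bounds for generating functions of the squares [NP2]. The last step of our proof of Theorem B(ii) follows that idea, and both rest on Manders and Adleman [MA]. What we add there is that a parabola occurs in $UGB_A$, although $A$ specifies only linear constraints.

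Section 1 sets up a criterion for membership in $UGB_A$. Section 2 proves Theorem A. Sections 3 and 4 prove the two parts of Theorem B. Section 5 proves Theorem C and derives an undecidability result.

In the table below, "hard" refers to some fixed format of the given corank, and a star marks randomized reductions. Hardness passes to larger corank by taking direct sums with the matrix $[1\ 1]$.

| | $r\le2$ | $r=3$ | $r\ge4$ |
|---|---|---|---|
| generating function of the Graver basis, or of one reduced Gröbner basis (known) | polynomial | polynomial | polynomial |
| generating function of $UGB_A$ | polynomial | polynomial | #P-hard |
| number of vertices of $St(A)$ | polynomial | #P-hard* | #P-hard* |

## 1 Fibers and certificates.

We work in coordinates on the kernel of $A$. A *configuration* is a finite list $B$ of integer linear forms on $\mathbf Z^r$ that generate the dual lattice and positively span the dual space. The map $z\mapsto(\ell(z))_{\ell\in B}$ identifies $\mathbf Z^r$ with $\ker_{\mathbf Z}(A)$ for a matrix $A$ as above. Every such $A$ arises in this way, and one passes between $A$ and $B$ in polynomial time. We write $UGB_B$ for the universal Gröbner basis in these coordinates, counting $z$ and $-z$ separately. Forms that vanish identically may be discarded.

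For $z\ne0$ put
$$Q_z=\{p\in\mathbf Z^r:\ \ell(p)\le\max(0,\ell(z))\ \text{ for all }\ell\in B\}.$$
Let $z^+$ and $z^-$ be the positive and negative parts of the vector $(\ell(z))_\ell$. The map $p\mapsto z^+-(\ell(p))_\ell$ identifies $Q_z$ with the lattice points of the fiber containing $z^+$. It sends $0$ to $z^+$ and $z$ to $z^-$.

We have $Q_{-z}=Q_z-z$, and $\mathrm{conv}(Q_z)$ meets the line $\mathbf Rz$ in the segment $[0,z]$. The vector $z$ belongs to the Graver basis if and only if no $p\neq 0,z$ has both $p$ and $z-p$ in $Q_z$. Graver elements are primitive and have polynomial bit size.

A *certificate* for $z$ is a relation $\sum\lambda_ip_i\in\mathbf Rz$ with $p_i\in Q_z\setminus\{0,z\}$ and with $\lambda_i\ge0$ not all zero.

**Lemma 1.1.** *A nonzero vector $z$ lies in $UGB_B$ if and only if it has no certificate.*

*Proof:* By [ST, Theorem 5.1], $z\in UGB_B$ if and only if $z$ is primitive and $[0,z]$ is an edge of $\mathrm{conv}(Q_z)$. This says that some linear form vanishes at $z$ and is positive on $Q_z\setminus\{0,z\}$. Apply Gordan's theorem modulo $\mathbf Rz$. □

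A form $\ell$ is *two-sided* if both $\ell$ and $-\ell$ belong to $B$. Then $\ell(p)$ lies between $0$ and $\ell(z)$ for all $p\in Q_z$.

**Lemma 1.2.** *Let $\ell$ be an integer multiple of a two-sided form of $B$. Introduce a new coordinate $w$, and let $B'$ consist of $B$ together with $\pm w$ and $\pm(\ell-w)$. Then $UGB_{B'}$ consists of $\pm(0,1)$ and of all $(z,w)$ with $z\in UGB_B$ and $w$ between $0$ and $\ell(z)$, endpoints included.*

*Proof:* The case $z=0$ is clear. Let $z\ne0$, and by symmetry let $\ell(z)\ge0$. If $w\notin[0,\ell(z)]$, then $(0,1)$ or $(0,-1)$ is a conformal summand of $(z,w)$, so $(z,w)$ is not a Graver element.

Otherwise $Q_{(z,w)}$ consists of the points $(p,w')$ with
$$p\in Q_z,\qquad 0\le w'\le w,\qquad 0\le \ell(p)-w'\le\ell(z)-w.$$
There is exactly one such point over $p=0$, and exactly one over $p=z$. So certificates for $(z,w)$ project to certificates for $z$.

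Conversely, for each $p\in Q_z$ the real solutions $w'$ form an interval with integer endpoints. It contains $w\ell(p)/\ell(z)$, read as $0$ if $\ell(z)=0$. This value is linear in $p$ and equals $w$ at $z$. Hence certificates for $z$ lift. □

A *short rational generating function* for a finite set $S$ of lattice points is an expression
$$\sum_{a\in S}\mathbf x^a=\sum_i\gamma_i\,\frac{\mathbf x^{a_i}}{(1-\mathbf x^{b_{i1}})\cdots(1-\mathbf x^{b_{ik_i}})},\qquad\gamma_i\in\mathbf Q,$$
in which the $k_i$ are bounded by a constant. Here and below, "bounded" means bounded in terms of the format alone. We use two known results in fixed dimension.

**(F1)** [BW] A short rational generating function can be computed in polynomial time for any projection of the set of lattice points in a rational polytope. Given such functions, one can compute in polynomial time those of bounded Boolean combinations of the sets, perform monomial substitutions, and find cardinalities.

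**(F2)** [CHKM, Har] The vertices of the integer hull of a rational polytope can be listed in polynomial time. By Lemma 1.1 and linear programming, membership in $UGB_A$ can therefore be tested in polynomial time.

Our reductions start from the problem #SUM. Its input consists of positive integers $a_1,\dots,a_m$ and $T\le\sum a_i$. It asks for the number of sets $S\subseteq\{1,\dots,m\}$ with $a(S):=\sum_{i\in S}a_i=T$.

This problem is #P-hard even when all solutions have the same cardinality. Indeed, in a graph with $m$ edges and no isolated vertices, give the edge $ij$ the weight $(m+1)^i+(m+1)^j$, and let $T=\sum_i(m+1)^i$. The solutions are the perfect matchings, and counting these is #P-hard [Val]. Throughout, $q$ denotes a power of $3$ that exceeds $\sum a_i$ and has polynomial bit size.

## 2 Counting the equivalence classes of cost functions.

In corank two the Gröbner fan is known explicitly. Its rays are generated by the Hilbert bases of the cones between consecutive forms of $B$; see [MT]. Continued fractions count these in polynomial time. Corank one is trivial. This gives the first assertion of Theorem A.

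For positive integers $u,v$, consider the configuration
$$\pm t,\quad\pm x,\quad\pm(ut-x),\quad\pm y,\quad\pm(vt-y)$$
on $\mathbf Z^3$. Its matrix is the $7\times10$ Lawrence lifting of
$$\begin{pmatrix}1&1&0&0&u\\0&0&1&1&v\end{pmatrix}.$$
Let $f_i(u,v)$ be the number of $i$-dimensional faces of its state polytope. For a real $\gamma\ge0$, let $\Phi(u,\gamma)$ be the number of integers in $[1,\gamma]$ that are coprime to $u$.

**Proposition 2.1.** *Let $\nabla$ be the second backward difference in $u$, followed by the first backward difference in $v$. For odd $u\ge3$ and $v\ge2$,*
$$\nabla f_0=\nabla f_2=4\Phi(u,v),\qquad\nabla f_1=8\Phi(u,v).$$

*Proof:* Apply Lemma 1.2 twice. Up to sign, the universal Gröbner basis consists of $(1,0,0)$, $(0,1,0)$ and the vectors $(x,y,1)$ with $0\le x\le u$ and $0\le y\le v$. By [ST, Theorem 4.1 and Corollary 4.2], the Gröbner fan is the arrangement of the planes orthogonal to these vectors.

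Regard the vectors as points of the projective plane. They form a grid together with two points at infinity. Let $L$ run over the lines that contain $k_L\ge2$ of these points. Euler's formula gives
$$f_2=2\sum_L1,\qquad f_0=2+2\sum_L(k_L-1),\qquad f_1=f_0+f_2-2 .$$

Writing $a_+=\max(a,0)$, put
$$G_h=\sum_{i,j\ge1,\ \gcd(i,j)=1}(u+1-hi)_+\,(v+1-hj)_+ .$$
There are $2G_h$ pairs of grid points that lie $h$ primitive steps apart on a slanted line. A slanted line $L$ contains $k_L-1$ such pairs for $h=1$, and $k_L-2$ for $h=2$. Adding the horizontal lines, the vertical lines and the line at infinity, we get
$$f_0=4+4(u+1)(v+1)+4G_1,\qquad f_2=2(u+v+3)+4G_1-4G_2 .$$

The operator $\nabla$ sends $(u+1-i)_+(v+1-j)_+$ to $1$ if $i=u$ and $j\le v$, and to $0$ otherwise. Hence $\nabla G_1=\Phi(u,v)$, and $\nabla G_2=0$ for odd $u$. □

Sums such as $G_1$ are familiar from the enumeration of digital straight lines [KLB]. For $u=v=1$ the formulas give the $24$ vertices and $14$ facets of the permutohedron.

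It remains to show that $\Phi$ is hard. Related counting problems for Farey fractions are known to be as hard as factoring [PP]. The next identity is in the spirit of Lehmer's work on totatives [Leh]. The use of random primes in progressions in reductions goes back to [AM].

**Lemma 2.2.** *Let $p_1,\dots,p_m$ be distinct primes with $p_i\equiv1+qa_i\pmod{q^2}$. Put $P=\prod p_i$ and $\gamma_j=P(1+qj)/q^2$. Then*
$$\Phi(P,\gamma_{q-T})-\Phi(P,\gamma_{q-T-1})=\frac1q\prod_i(p_i-1)+\sum_{S:\ a(S)=T}(-1)^{m-|S|}.$$

*Proof:* Write $p_S=\prod_{i\in S}p_i$. Inclusion–exclusion gives
$$\Phi(P,\gamma_j)=\sum_S(-1)^{m-|S|}\left\lfloor\frac{(1+qj)p_S}{q^2}\right\rfloor .$$
We have $(1+qj)p_S\equiv1+q(j+a(S))\pmod{q^2}$. With braces denoting the fractional part, it follows that
$$\left\lfloor\frac{(1+qj)p_S}{q^2}\right\rfloor=\frac{(1+qj)p_S-1}{q^2}-\left\{\frac{j+a(S)}q\right\}.$$
From $j-1$ to $j$ this increases by $(p_S-1)/q$, plus $1$ if $q$ divides $j+a(S)$. For $j=q-T$ that divisibility means $a(S)=T$. Now sum over $S$ with signs. □

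*Proof of Theorem A:* We use the following case of the theorem of Barban, Linnik and Tshudakov [BLT]. As $D$ runs through the powers of $3$, the number of primes up to $D^3$ in a reduced residue class modulo $D$ is asymptotic to $\mathrm{Li}(D^3)/\varphi(D)$, uniformly in the class.

Take $q$ large and $D=q^2$. A random integer up to $D^3$ that is congruent to $1+qa_i$ is then prime with probability $\Omega(1/\log q)$. Random sampling and primality testing [AKS] therefore produce the primes of Lemma 2.2 in expected polynomial time, without error.

The number $P$ is odd. By Proposition 2.1, an oracle for any one of $f_0,f_1,f_2$ evaluates $\Phi(P,\cdot)$. So does an oracle for the number of equivalence classes, which is $f_0+f_1+f_2+1$. Lemma 2.2 then solves every instance of #SUM whose solutions have equal cardinality. □

## 3 The universal Gröbner basis in corank three.

In this section the format is fixed and $r\le3$. The unknown weights in a certificate make Lemma 1.1 a nonlinear condition on $z$. We shall replace it by conditions that (F1) can handle.

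A *$K$-certificate* is a relation $\sum_{i\le3}\lambda_ip_i=\theta z$, where $p_i\in Q_z\setminus\{0,z\}$ and the $\lambda_i$ are integers in $[0,K]$, not all zero. For primitive $z$, the number $\theta$ is then an integer in $[0,3K]$. So, for constant $K$, having a $K$-certificate is an existential linear condition of bounded size.

**Lemma 3.1.** *There is an absolute constant $K_0$ such that every primitive $z\notin UGB_B$ satisfies one of the following.*

*(a) It has a $K_0$-certificate.*

*(b) We have $r=3$ and, after possibly replacing $z$ by $-z$, there are $p_1,p_2,p_3\in Q_z$ and integers $a\ge a'\ge1$ such that $z,p_1,p_2$ is a lattice basis and*
$$z=ap_1+a'p_2+p_3 .$$

*Proof:* Choose a certificate for which $\Pi=\mathrm{conv}(0,z,p_1,\dots,p_k)$ contains as few lattice points as possible, and subject to this let $k$ be minimal. Modulo $\mathbf Rz$, the $p_i$ are the vertices of a simplex with the origin in its relative interior. Hence $k\in\{2,3\}$, and each $p_i$ is a vertex of $\Pi$.

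Any further lattice point of $\Pi$ could replace one of the $p_i$ while keeping the origin in the projected hull. This would reduce the number of lattice points. So $\Pi$ contains exactly $k+2$ lattice points, and they satisfy a unique affine relation.

If $k=2$, Pick's formula bounds the coefficients of this relation. Suppose that $k=3$ and that $0$ or $z$ is not a vertex of $\Pi$. Then this point is the only lattice point in the relative interior of a face of the tetrahedron $\Pi$. Hensley's theorem [Hen] bounds the volume of that face, and hence the coefficients. In both cases (a) holds.

Otherwise all five lattice points of $\Pi$ are vertices. By Howe's theorem [Sca], a lattice 3-polytope with no lattice points except its vertices lies between two consecutive lattice planes. In the affine relation, $0$ and $z$ have coefficients of one sign, and the three $p_i$ have the opposite sign. The coefficients sum to zero on each of the two planes.

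So, after exchanging $0$ and $z$ if necessary, one plane contains $0,p_1,p_2$ and the other contains $z,p_3$. The triangle $0,p_1,p_2$ has no other lattice points, so it is unimodular. This gives (b). □

**Example 3.2.** The running example of [ST] has one Graver element outside its universal Gröbner basis, the binomial $adf-bce$. Its fiber is a bipyramid, and it has a relation as in (b) with both coefficients equal to $1$.

If some form of $B$ vanishes at $z$, it also vanishes at every point used in a certificate. Then (b) is impossible. We group the remaining vectors $z$ into *cells*, given by conditions
$$2^{k_\ell}\le|\ell(z)|<2^{k_\ell+1}\qquad(\ell\in B).$$
Polynomially many cells cover the rest of the Graver basis. Put
$$V(z)=\{g\ne0:\ g\in Q_z\ \text{ or }\ z+g\in Q_z\}.$$
Note that $V(-z)=V(z)$.

**Proposition 3.3.** *Let $r=3$. There is an absolute constant $K$ with the following property. For each cell one can compute in polynomial time either a list of bounded length containing all its vectors, or a lattice vector $e$ and a bounded list $\mathcal H$ of rational planes. In the second case, a Graver element $z$ of the cell lies outside $UGB_B$ if and only if one of these conditions holds:*

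*(I) $z$ has a $K$-certificate;*

*(II) $z=p+p'+je^*$, where $p,p'\in Q_z\setminus\{0,z\}$, $j\in\mathbf N$ and $e^*\in\{e,-e\}\cap V(z)$;*

*(III) for some $H\in\mathcal H$ with $z\notin H$, the set $V(z)\cap H$ has a nontrivial nonnegative linear dependence.*

*Proof:* Define two norms,
$$|p|=\max_\ell\frac{|\ell(p)|}{2^{k_\ell}},\qquad\|p\|=\max_\ell\frac{|\ell(p)|}{|\ell(z)|}.$$
The first depends only on the cell, and $\|p\|\le|p|\le2\|p\|$.

Normalize each form to $\xi=\ell/\ell(z)$. Call it *lower* if $\ell(z)<0$ and *upper* if $\ell(z)>0$; both kinds occur. Then $Q_z$ is defined by $\xi\ge0$ for the lower forms and $\xi\le1$ for the upper forms.

By integer programming in dimension three, compute lattice vectors $e,e'$ attaining the first two successive minima of $|\cdot|$. Let $\varepsilon>0$ be a small absolute constant, fixed below. If $|e|\ge\varepsilon$, there are boundedly many lattice vectors with $|z|<2$, and we list them.

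So assume $|e|<\varepsilon$. In particular $e\ne\pm z$. Each of (I)–(III) then yields a certificate, and each is invariant under $z\mapsto-z$. For the converse, let $z$ be a Graver element of the cell outside $UGB_B$.

*Case 1: $|e'|\le1/6$.* Let $H=\mathrm{span}(e,e')$ and $\mathcal H=\{H\}$. Let $h$ be the primitive integer form with kernel $H$ and $h(z)\ge0$. Every real point at which $h$ is an integer is a convex combination of lattice points that have the same value of $h$ and lie within distance $1/3$ of it.

If $h(z)\neq1$, choose $\theta\in[1/3,1/2]$ with $\theta h(z)\in\mathbf Z$. Some nonzero lattice point near $\theta z$ then has $0\le\xi\le5/6$ for all forms. This is impossible for a Graver element $z$. So $h(z)=1$.

Let $p\in Q_z$ have $h(p)=-k<0$. The point $(p+kz)/(2k+1)$ lies in $H$. Lower forms are at least $1/3$ there, and upper forms are at most $2/3$. Hence it is a convex combination of points of $Q_z\cap H$. Thus, modulo $z$, the point $p$ is a nonnegative combination of elements of $V(z)\cap H$.

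The same holds for $h(p)>1$ by symmetry, and trivially for $h(p)\in\{0,1\}$. Any certificate now gives (III).

*Case 2: $|e'|>1/6$.* Every lattice vector outside $\mathbf Re$ has $\|p\|>1/12$. Write bars for classes in $\mathbf Z^3/\mathbf Ze$. In the quotient norm of $|\cdot|$, nonzero classes have norm greater than $1/6-\varepsilon/2\ge1/12$. So the set $\Sigma$ of classes of norm at most $2$ has bounded size. Moreover $|\det(\bar p,\bar p')|\le C$ on $\Sigma$, for an absolute constant $C\ge1$. Fix
$$\varepsilon=\frac1{100C^2},\qquad K=\max(K_0,1000C^2).$$

Let $\mathcal H$ consist of the planes $\mathrm{span}(e,p)$ of the following two kinds.

1. The class $\bar p$ is a nonzero element of $\Sigma$.
2. For some $\bar y\in\Sigma$, and some $\zeta=\ell(e)\ell'-\ell'(e)\ell$ with $\ell,\ell'\in B$ and $\zeta(y)\ne0$, we have $\det(\bar y,\bar p)=\pm1$ and $0\le\zeta(p)/\zeta(y)<1$.

Each choice of $\bar y,\ell,\ell'$ gives at most two classes $\bar p$. So the list is bounded, and it is computable in polynomial time.

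By Lemma 3.1 we may assume that (b) holds with $a>K$. Since $p_1,p_2,p_3\in Q_z$, we have
$$\begin{aligned}&\xi(p_1),\xi(p_2)\ge0,&&a\xi(p_1)+a'\xi(p_2)\le1&&\text{for lower forms},\\ &\xi(p_1),\xi(p_2)\le1,&&a\xi(p_1)+a'\xi(p_2)\ge0&&\text{for upper forms}.\end{aligned}\tag{3.1}$$
In particular $\|p_1\|\le1$ and $\|p_2\|\le a/a'$, and $\xi(p_1)\ge-a'/a$ for all forms. Thus $\bar z,\bar p_1\in\Sigma$.

*Case 2a: $p_1=\pm e$.* Choose the sign of $e$ so that $p_1=e$. If $a'=1$, then (II) holds. Let $a'\ge2$, and put
$$y=p_2+(a/a')e,\qquad y_-=p_2+\lfloor a/a'\rfloor e,\qquad y_+=y_-+e.$$
Lower forms satisfy $\xi(y)\le1/2$, so both points $z-y_\pm$ satisfy the lower constraints. If one of them lies in $Q_z$, then (II) holds.

Otherwise there are upper forms with $\xi_-(y_-)<0$ and $\xi_+(y_+)<0$. Both are nonnegative at $y$. It follows that $\xi_-(e)>0>\xi_+(e)$ and $0\le\xi_\pm(y)<\varepsilon$. The convex combination of $\xi_-$ and $\xi_+$ that vanishes at $e$ has value $1$ at $z$, and a value in $[0,\varepsilon)$ at $p_2$.

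Hence $\mathrm{span}(e,p_2)$ is a plane of the second kind. The relation $ap_1+a'p_2+(p_3-z)=0$ gives (III).

*Case 2b: $p_1\notin\mathbf Re$.* Then $\|p_1\|>1/12$, and $H=\mathrm{span}(e,p_1)$ belongs to $\mathcal H$. Write $e=kz+m_1p_1+mp_2$ with integer coefficients. Then $|m|=|\det(\bar z,\bar p_1)|\le C$.

If $k=0$, then $H=\mathrm{span}(p_1,p_2)$ and (III) holds. So let $k\ne0$. If $m=0$, taking norms gives $|m_1|\le24|k|$, while a lower form gives $|k|\le\varepsilon+|m_1|/a$. These two inequalities are incompatible. So $m\neq0$, and
$$p_2=\eta z-\mu p_1+e/m,\qquad \eta,\mu\in\tfrac1m\mathbf Z,\quad|\eta|\ge1/C.$$

Taking norms, and then applying a lower form, we find
$$|\mu|\le12\,(a/a'+|\eta|+\varepsilon),\qquad|\eta|\le1/a'+|\mu|/a+\varepsilon .$$
Together these give $|\eta|\le26/a'$, and therefore $a'\le26C$. Since $a'/a<1/12$, a form attaining $\|p_1\|$ must be an upper form $\xi^*$ with $\xi^*(p_1)>1/12$.

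Each of $p_2,p_3$ can be written as $\eta^*z-\mu^*p_1+\kappa e$, with $|\eta^*|\le27$ and $|\kappa|\le26C$. Here $\eta^*=\eta$ for $p_2$, and $\eta^*=1-a'\eta$ for $p_3$. The constraint $\xi^*\le1$ gives $\mu^*\ge-348$. A lower constraint then gives
$$\eta^*\ge-348/a-26C\varepsilon>-1/C .$$
As $\eta^*\in\frac1m\mathbf Z$, we get $\eta^*\ge0$. Thus $0<\eta\le1/a'$.

If $\eta=1$, then $a'=1$. The vectors $p_1$, $p_3$ and $p_2-z$ all lie in $V(z)\cap H$, and $ap_1+p_3+(p_2-z)=0$. Also $z\notin H$, because $m\ne0$. So (III) holds.

If $\eta<1$, then $1/C\le\eta\le1-1/C$. Put
$$p=p_2+\lfloor\mu\rfloor p_1=\eta z-\{\mu\}p_1+e/m,\qquad p'=p-\mathrm{sign}(m)\,e.$$
At both points, lower forms are at least $1/C-1/a-\varepsilon>0$. Upper forms are at most $1-1/C+a'/a+\varepsilon<1$. So $p,p'\in Q_z\setminus\{0,z\}$, and
$$(|m|-1)\,p+p'+|m|\{\mu\}\,p_1=|m|\eta\,z$$
is a $K$-certificate. □

Conditions (I) and (II) are existential and linear, since $e$ is known. The next lemma handles (III). All sets of vectors $z$ are taken inside a cube of polynomial bit size that contains the Graver basis.

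**Lemma 3.4.** *Given a rational plane $H$, one can compute in polynomial time a short rational generating function for the set of $z\notin H$ such that $V(z)\cap H$ has a nontrivial nonnegative dependence.*

*Proof:* The forms of $B$ cut $H$ into pointed sectors. The Hilbert basis of a sector consists of the lattice points on the bounded edges of the convex hull of its nonzero lattice points. There are polynomially many such edges, they are computable in polynomial time, and consecutive Hilbert basis elements form a lattice basis of $H$.

Write $V=V(z)\cap H$. An element of $V$ is a conformal nonnegative integer combination of two consecutive Hilbert basis elements. Those that occur with positive coefficient again lie in $V$.

The set of $z$ with $V=\emptyset$ is the complement of an existential set. Suppose $V\ne\emptyset$. Then $V$ has no nonnegative dependence if and only if some Hilbert basis element $g\in V$ has the following property: the half-open half-plane running counterclockwise from $-g$ (included) to $g$ (excluded) misses $V$. Such a $g$ is unique.

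Let $g_0,\dots,g_J$ be the lattice points of one edge, in counterclockwise order. They depend affinely on the index. By the previous observation on conformal combinations, $g_j$ with $0\le j<J$ is the element $g$ exactly when all of the following hold:

- $g_j\in V$;
- no $g_i$ with $0\le i<j$ lies in $V$;
- no $-g_i$ with $j\le i\le J$ lies in $V$;
- $V$ misses the interior of $\mathrm{cone}(-g_J,g_0)$.

This is a bounded Boolean combination of existential linear conditions on $(z,j)$. Apply (F1), set the variable recording $j$ equal to $1$, and add over all edges. By uniqueness, each $z$ is counted at most once. Add the function for $V=\emptyset$ and take the complement. □

*Proof of Theorem B(i):* The Graver basis is the complement of an existential set, so (F1) gives its generating function. For $r\le2$, and for vectors at which some form vanishes, we remove the vectors that have a $K_0$-certificate. This is correct by Lemma 3.1.

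In each cell we apply Proposition 3.3. Either we test a bounded list of vectors by (F2), or we form a bounded Boolean combination of sets covered by (F1) and Lemma 3.4. The cells are disjoint, so the resulting functions can be added. A monomial substitution returns to $\mathbf Z^n$. □

## 4 A parabola in corank four.

Let $N\ge2$ and $M=4N^2$. On $\mathbf Z^4$, with coordinates $(u,v,s,t)$, let $B_N$ consist of the twelve forms
$$\begin{gathered}\pm s,\qquad\pm t,\qquad\pm u-Mt,\qquad\pm(u-v)-Ms,\qquad u+v-t,\\ -u-v+Ms,\qquad-v+Mt,\qquad u-Nv+M(s+t).\end{gathered}$$
This is a configuration. Expressing the other eight forms in the basis $s,\ t,\ u-Mt,\ -v+Mt$ gives an $8\times12$ matrix $A_N$ with entries in $\mathbf Z[N]$.

**Theorem 4.1.** *Let $1\le x\le N$ and $0\le u\le N^2$. The vector $z(x,u)=(u,\,-u-x,\,1,\,1)$ lies in $UGB_{B_N}$ if and only if $u>\binom x2$.*

*Proof:* Put $v=-u-x$. A lattice point $(u',v',s',t')$ lies in $Q_z$ if and only if $s',t'\in\{0,1\}$ and
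$$|u'|\le Mt',\qquad|u'-v'|\le Ms',\qquad u'+v'\le t',$$
$$g_1+g_2\ge-M(1-s'),\qquad g_2\ge-M(1-t'),\qquad g_1-Ng_2\le M(2-s'-t'),$$
where $g=(u'-u,\ v'-v)$. Let $\mathcal C=\mathrm{cone}\big((-1,1),(x,1)\big)$. We describe the points $(u',v')$ at the four levels $(s',t')$.

- At level $(0,0)$ there is only the origin.
- At level $(1,0)$ we have $u'=0$ and $v'\ge-x$. The point $(0,-x)$ occurs.
- At level $(0,1)$ we have $u'=v'\ge v$. The point $(v,v)$ occurs.
- At level $(1,1)$ we have $g_2\ge0$, $g_1\le Ng_2$ and $0\le g_1+g_2\le x+1$. So either $g=0$, or $g_2\ge1$ and $-g_2\le g_1\le x$. Hence $g\in\mathcal C$. Both $g=(-1,1)$ and $g=(x,1)$ occur.

In a certificate, the levels $(1,0)$ and $(0,1)$ must carry equal total weight. That weight is positive because $\mathcal C$ is pointed, and we normalize it to $1$. The directions $(0,1)$ and $(1,1)$ lie in $\mathcal C$. So a certificate exists if and only if
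$$(u,v)-(0,-x)-(v,v)=(2u+x,\ x)$$
lies in $\mathcal C$. This happens exactly when $2u+x\le x^2$. □

The next lemma is a counting version of the reduction of Manders and Adleman [MA]. We include its proof.

**Lemma 4.2.** *From an instance of #SUM one can compute in polynomial time integers $R>\Theta>0$ such that the solutions correspond bijectively to the integers $x$ with*
$$0\le x<R,\qquad x\equiv T\pmod q,\qquad x(\Theta-x)\equiv0\pmod R.\tag{4.1}$$
*Each such $x$ satisfies $0<x\le\Theta$.*

*Proof:* Let $\pi_1,\dots,\pi_m$ be the first $m$ primes above $3$. Let $r_i$ be the least power of $\pi_i$ exceeding $2mq$, and put $R=\prod r_i$.

Choose $\theta_i=c_iR/r_i$ with $1\le c_i\le2q$ such that $\theta_i\equiv a_i\pmod q$ and $\pi_i\nmid c_i$. Then $\Theta=\sum\theta_i$ is less than $R$, and $\Theta\equiv\theta_i$ is a unit modulo $r_i$.

The last congruence in (4.1) therefore says that $x\equiv0$ or $x\equiv\theta_i$ modulo each $r_i$. Its solutions in $[0,R)$ are the $2^m$ distinct sums $\sum_{i\in S}\theta_i$. Such a sum is congruent to $a(S)$ modulo $q$. □

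*Proof of Theorem B(ii):* Suppose we have a short rational generating function for $UGB_{A_N}$. By (F1) we obtain one for the set of pairs $(x,u)$ with $1\le x\le N$ and $0\le u<N^2$ such that
$$z(x,u)\notin UGB_{B_N},\qquad z(x,u+1)\in UGB_{B_N}.$$
By Theorem 4.1 this set is $\{(x,\binom x2):1\le x\le N\}$.

On it $x^2=2u+x$, so the last condition in (4.1) becomes the linear congruence $(\Theta-1)x\equiv2u\pmod R$. If $N\ge R$, then (F1) counts the solutions of (4.1) in polynomial time.

This proves the first assertion. For the second, note that $N$ can be chosen to depend only on the length of the instance. The generating function can then serve as advice. □

## 5 Universality of the universal Gröbner basis.

We first realize a linear feasibility problem whose matrix depends on parameters. Fix the following data:

- positive integers $N_1,\dots,N_k$, and the grid $X=\prod_i\{0,\dots,N_i\}$;
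- integer affine maps $L_1,\dots,L_J:\mathbf Z^k\to\mathbf Z^l$ with $J\ge2$, whose homogenizations we write as $L_j(x,t)$;
- a positive integer $M$ with $\|L_j(x)\|_\infty\le M$ for all $j$ and all $x\in X$.

Use coordinates $(s,t,x,y)\in\mathbf Z^J\times\mathbf Z\times\mathbf Z^k\times\mathbf Z^l$, and put $\sigma=\sum s_j$ and $\tau=\sigma+2t$. Let $B$ consist of the two-sided forms
$$t,\quad t+s_j,\quad t+\sigma,\quad\tau,\qquad x_i,\quad N_it-x_i,\qquad M\tau\pm y_i,\tag{5.1}$$
their negatives, and the forms
$$\pm\big(y+L_j(x,t)\big)_i+4M(t+s_j),\qquad\pm y_i-2M(\tau+s_j).\tag{5.2}$$
This is a configuration. The forms $t$, $t+s_j$, $x_i$, $M\tau+y_i$ are a unitriangular basis of the dual lattice. So the matrix of $B$ can be chosen with entries polynomial in the data.

**Lemma 5.1.** *Let $z=(0,1,x,y)$ with $x\in X$ and $\|y\|_\infty\le2M$. Then $z\notin UGB_B$ if and only if $y=0$ and $\sum_j\lambda_jL_j(x)=0$ for some nonzero $\lambda\ge0$.*

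*Proof:* Let $(s',t',x',y')\in Q_z$, and write $e_j$ for the unit vectors of $\mathbf Z^J$. By (5.1), the pair $(s',t')$ is one of
$$(0,0),\qquad(e_j,0),\qquad(0,1),\qquad(-e_j,1),$$
and $x'=t'x$. The first forms in (5.2) are positive at $z$, and the second are negative. They give, for every $j$,
$$\|y'-y-(1-t')L_j(x)\|_\infty\le4M(1-t'-s'_j),\qquad\|y'\|_\infty\le2M(\tau'+s_j').$$

Hence $y'=0$ over $(0,0)$, and $y'=y+L_j(x)$ over $(e_j,0)$. Since $J\ge2$, we have $y'=y$ whenever $t'=1$. Over $(-e_j,1)$ we also have $y'=0$.

If $y\neq0$, then no point lies over any $(-e_j,1)$. All points other than $0$ and $z$ have $\sigma=1$, so there is no certificate.

If $y=0$, substitution shows that all the candidate points satisfy all the constraints. Thus $Q_z$ consists of $0$, $z$, and the points
$$(e_j,0,0,L_j(x)),\qquad z-(e_j,0,0,0)\qquad(1\le j\le J).$$
A certificate must give the two points with index $j$ the same weight $\lambda_j$. The remaining condition is $\sum\lambda_jL_j(x)=0$. □

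*Proof of Theorem C(i):* Write $f=\sum f_\alpha x^\alpha$. Introduce an unknown $\lambda_\alpha$ for each monomial of degree at most $\deg f$, and one more unknown $\lambda_*$. For each $\alpha\ne0$ choose an index $i$ with $\alpha_i>0$. Consider the equations
$$\lambda_\alpha=x_i\lambda_{\alpha-e_i}\quad(\alpha\neq0),\qquad\lambda_*+\sum_\alpha f_\alpha\lambda_\alpha=0.\tag{5.3}$$
They have the form $\sum\lambda_jL_j(x)=0$. Their solutions are $\lambda_\alpha=\lambda_0x^\alpha$ and $\lambda_*=-\lambda_0f(x)$. So for $x\ge0$ a nonzero nonnegative solution exists exactly when $f(x)\le0$.

Apply Lemma 5.1 with all $N_i=N$, and with $M$ a suitable constant multiple of $N$. The required box is given by $t=t+s_j=1$, $M\tau+y_i=2M$ and $0\le x_i\le N$. □

**Corollary 5.2.** *(i) For some fixed format, it is NP-complete to decide whether $UGB_A$ meets a given box.*

*(ii) No algorithm decides, for a matrix $A(N)$ and a box with entries and bounds in $\mathbf Z[N]$, whether $UGB_{A(N)}$ meets the box for some $N\ge1$.*

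*Proof:* Take $f=1-F^2$, which is positive at a lattice point exactly when $F$ vanishes there. Part (ii) follows from the unsolvability of Hilbert's tenth problem [Mat].

For (i) use
$$F=(x-T-qy)^2+(x(\Theta-x)-Rw)^2.$$
Treat $T,q,\Theta,R$ as variables whose values are fixed by the box. By Lemma 4.2, this encodes the subset sum problem. Membership in NP follows from (F2). □

To reach the cardinality of the whole set $UGB_A$, we must separate the vectors of Lemma 5.1 from all its other elements. We do not describe those other elements. Instead we use Lemma 1.2 to give them weight zero.

For a set $\mathcal S\subseteq[0,1]^k$, define
$$\Omega_{\mathcal S}(N_1,\dots,N_k)=\sum_\omega\ \prod_{i=1}^k\omega_i(1-\omega_i),$$
where $\omega$ runs over the points of $\mathcal S$ with $N_i\omega_i\in\mathbf Z$ for all $i$.

**Proposition 5.3.** *Let $\mathcal S$ be a fixed semialgebraic set defined over $\mathbf Q$. Then $\Omega_{\mathcal S}$ is computable in polynomial time from a bounded number of values $|UGB_A|$, for matrices of bounded format.*

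*Proof:* The indicator function of $\mathcal S$ is a polynomial in the signs of its defining polynomials. A product of signs is the sign of a product. So this indicator is a rational linear combination of indicators of sets $\{f\le0\}$, and it suffices to treat one such set.

Let $L_j^0$ be the affine maps given by (5.3), and let the integer $M_0$ bound them on $[0,1]^k$. Put $D=\prod N_i$, and construct $B$ from
$$L_j(x)=D\,L_j^0(x_1/N_1,\dots,x_k/N_k),\qquad M=DM_0.$$

*Step 1: the coordinates $(s,t)$ are bounded on $UGB_B$, independently of the $N_i$.* Substitute $x_i=N_i\omega_i$ and $y=D\eta$. This turns the hyperplanes of $B$ into an arrangement that does not depend on the $N_i$. Each of its closed cells is generated by fixed integer vectors in the coordinates $(s,t,\omega,\eta)$. These are lattice vectors in the original coordinates as well.

Write a Graver element as a nonnegative combination of the generators of its cell. No coefficient can exceed $1$, since otherwise that generator would be a proper conformal summand. This bounds $(s,t)$.

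*Step 2: moments are computable.* Let $\ell_1,\dots,\ell_h$ be forms from (5.1), with repetitions allowed. Applying Lemma 1.2 once for each of them gives a configuration whose universal Gröbner basis has
$$2h+\sum_{z\in UGB_B}\ \prod_{i=1}^h\big(1+|\ell_i(z)|\big)$$
elements. Hence we can compute $\sum_{z\in UGB_B}\psi(z)$ for every polynomial $\psi$ of bounded degree in the absolute values of the forms (5.1).

*Step 3: choice of $\psi$.* The conditions $|t|=|t+s_j|=|t+\sigma|=1$ for all $j$, together with $|\tau|=2$, hold only for $(s,t)=\pm(0,1)$. By Step 1 and interpolation, a fixed polynomial $\psi_1$ in these absolute values equals $1$ at $\pm(0,1)$ and vanishes at all other values of $(s,t)$ that occur in $UGB_B$.

If $a+b=c>0$, then
$$a_+b_+=\tfrac14\big(c^2-(|a|-|b|)^2\big).$$
So there is a polynomial $\psi_2$ of bounded degree in the absolute values of the forms (5.1) whose value at $\pm(0,1,x,y)$ is
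$$\prod_{i\le k}(x_i)_+(N_i-x_i)_+\ \prod_{i\le l}(2M-y_i)_+(2M+y_i)_+ .$$
This vanishes outside the range of Lemma 5.1. That lemma therefore gives
$$\frac12\sum_{z\in UGB_B}\psi_1(z)\psi_2(z)=\sum_{x,y}\psi_2(0,1,x,y)\;-\;(2M)^{2l}D^2\,\Omega_{\{f\le0\}} .$$
The left side is computable by Step 2. The first sum on the right is a product of elementary power sums. □

*Proof of Theorem C(ii):* The problem lies in #P by (F2). For hardness we encode (4.1) in one fixed semialgebraic set, using the denominators $N_i$ to specify the input.

Put $(c_1,c_2,c_3,c_4)=(T,q,\Theta,R)$. We may assume that all four are at least $2$. Let $W$ be the least power of $2$ exceeding $2^{m+3}\max c_i$. We use the following variables in $[0,1]$, with the indicated denominators:

| variable | $\epsilon$ | $\epsilon'$ | $\omega_i$ $(i\le4)$ | $\omega_i'$ $(i\le4)$ | $\xi_j$ $(j\le3)$ |
|---|---|---|---|---|---|
| denominator | $W$ | $W+1$ | $c_i$ | $c_i+W$ | $W$ |

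Write $X_j=(\xi_j-\frac12)/\epsilon$. Let $\mathcal S$ be defined by $\epsilon>0$, $\omega_i>0$ and
$$\epsilon'=\frac{\epsilon}{1+\epsilon},\qquad\omega_i'=\frac{\epsilon\,\omega_i}{\epsilon+\omega_i},$$
$$0\le X_1<\frac1{\omega_4},\qquad X_1=\frac1{\omega_1}+\frac{X_2}{\omega_2},\qquad X_1\Big(\frac1{\omega_3}-X_1\Big)=\frac{X_3}{\omega_4}.$$
Compute $\Omega_{\mathcal S}$, and subtract its value when the denominator of $\epsilon$ is replaced by $W/2$. What remains is the sum over the points with $\epsilon=p/W$ and $p$ odd.

For such a point, $\epsilon'=p/(W+p)$ is in lowest terms. So $W+p$ divides $W+1$, which forces $\epsilon=1/W$.

Next write $\omega_i=p/p'$ in lowest terms. Then $\omega_i'=p/(p'+pW)$ is also in lowest terms. So $p'+pW$ divides $c_i+W$, which is less than $2W$. This forces $p=1$ and $p'=c_i$.

The $X_j$ are now integers, and the remaining conditions say that $X_1$ solves (4.1). Conversely, each solution of (4.1) gives exactly one such point, and it has $|X_j|\le R$.

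The weight of this point is a known positive number times $\prod_{j\le3}(1-4X_j^2/W^2)$. This product differs from $1$ by less than $2^{-m-1}$, and there are at most $2^m$ solutions. So dividing by the known number and rounding gives the answer to #SUM.

Proposition 5.3 uses finitely many formats. Direct sums with the blocks $[1]$ and $[1\ 1]$ bring them to a common format. These blocks add $0$ and $2$ elements, respectively, to the universal Gröbner basis. □

Three questions remain open. Can the reduction in Theorem A be made deterministic? Is computing the single number $|UGB_A|$ already hard in corank four? In fixed format, can one decide in polynomial time whether $UGB_A$ equals the Graver basis? By Theorem B(i), the answer to the last question is yes in corank at most three.
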